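# A CONVERSE TO DEPTH SEPARATION ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

This note measures how much room is left in de la Salle's form [13] of Daniely's lower bound [2] for depth 2 neural networks. For smooth non-polynomial activations, in high dimension and at subexponential width, we show that the bound is attained for every function of the inner product, up to a factor $1+o(1)$ in the width and a factor $\sqrt2$ in the error. An improved lower bound shows that $\sqrt 2$ is the best constant. For ReLU networks, in every dimension $d\geq3$ and at every width, we prove a converse up to a factor polynomial in the degree, the dimension and the inverse accuracy.[^1]

[^1]: As in [13], the weights are unrestricted throughout.

## 1. The lower bound and its converse

Let $d\geq 3$. We give $M=\mathbf S^{d-1}\times\mathbf S^{d-1}$ its uniform probability measure, and $\|\cdot\|$ denotes $L_2$ norms. The law of $\langle x,y\rangle$ is $\mu_d=c_d(1-t^2)^{\frac{d-3}2}dt$. Let $(e_{d,n})_{n\ge0}$ be its orthonormal polynomials, with positive leading coefficients. To a real function $f=\sum_n f_ne_{d,n}\in L_2(\mu_d)$ we attach

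$$F(x,y)=f(\langle x,y\rangle)=\sum_n f_nF_n(x,y),\qquad F_n(x,y)=e_{d,n}(\langle x,y\rangle).$$

A network of width $r\geq1$, with a locally bounded Borel activation $\sigma$, is a function

$$G(x,y)=w_0+\sum_{j=1}^r w_j\,\sigma(\langle a_j,x\rangle+\langle b_j,y\rangle+\theta_j).$$

Write $E_r^\sigma(f)$ for the infimum of $\|F-G\|$ over such networks of width at most $r$, and $E_r(f)=\inf_\sigma E_r^\sigma(f)$. Call $\sigma$ *regular* if there is an open interval on which it is $C^\infty$ and not a polynomial. The sigmoid, GELU and the exponential are regular, and ReLU is not.

Let $\mathcal H_{d,n}$ be the space of spherical harmonics of degree $n$, of dimension $N_{d,n}=\frac{(2n+d-2)(n+d-3)!}{n!(d-2)!}$, and put

$$L_r(f)^2=\sum_n f_n^2\Big(1-\frac r{N_{d,n}}\Big)_+ .$$

**Theorem 1.1** (de la Salle [13]). *For every $f$ and $r$, $E_r(f)\geq L_r(f)$.*

The reason is that the component of $G$ in $\mathcal H_{d,n}\otimes\mathcal H_{d,n}$ is a matrix of rank at most $r$, while that of $F$ is a scalar matrix. If $\Pi_n$ is the orthogonal projection on this space, this gives, by [13, Proposition 1.2 and Lemma 1.4],

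$$\|\Pi_n(F-G)\|^2\geq f_n^2(1-r/N_{d,n})_+. \tag{1}$$

Our main result reverses Theorem 1.1.

**Theorem 1.2.** *For every $\eta>0$ there is $c>0$ with the following property. If $d\geq 1/c$ and $1\leq r\leq e^{cd}$, then for every regular $\sigma$ and every $f\in L_2(\mu_d)$,*

$$E^\sigma_{(1+\eta)r}(f)\leq\sqrt2\,L_r(f).$$

When the width is a fixed fraction of $d$, Theorem 1.1 can be improved, and we find the exact asymptotic error.

**Theorem 1.3.** *Let $d\to\infty$ and $r/d\to\alpha\in(0,1)$, and let $\sigma$ be regular. Uniformly over $\|f\|\leq1$, both $E_r(f)^2$ and $E_r^\sigma(f)^2$ are equal to*

$$\frac{2(1-\alpha)}{2-\alpha}f_1^2+\sum_{n\geq2}f_n^2+o(1).$$

Theorem 1.1 gives $1-\alpha$ as the coefficient of $f_1^2$. Taking $f=e_{d,1}$, and letting $\eta\to0$ and then $\alpha\to1$, we see that Theorem 1.2 is false with any constant smaller than $\sqrt2$.

The next result has no restriction on the width.

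**Theorem 1.4.** *Let $d\geq3$ and $n,r\geq1$ be integers, and let $f$ be a polynomial of degree at most $n$. Then*

$$E_r(f)^2\leq 6\,\frac{N_{d,n}}r\sqrt{\frac{n(n+d-2)}{d-2}}\int f(t)^2\sqrt{1-t}\,d\mu_d(t), \tag{2}$$

$$E_r^{\mathrm{ReLU}}(f)^2\leq140\,(n+d)^5\,\frac{N_{d,n}}r\,\|f\|^2. \tag{3}$$

For a general $f$ with $\|f\|\le1$ and for $0<\varepsilon\le1$, let $n(\varepsilon)$ be the least degree of a polynomial within $\varepsilon$ of $f$. By Theorem 1.1 and (3), the least $r$ with $E_r^{\mathrm{ReLU}}(f)\le\varepsilon$ satisfies

$$\tfrac34N_{d,n(2\varepsilon)}\leq r\leq600\,\varepsilon^{-2}\big(n(\varepsilon/2)+d\big)^5N_{d,n(\varepsilon/2)}.$$

Here are three examples. The first is the function used in [2] to separate depths 2 and 3.

**Theorem 1.5.**

*(a) Fix $0<\varepsilon<1/\sqrt2$ and let $f(t)=\sin(\pi d^3t)$. As $d\to\infty$, the least width that gives error at most $\varepsilon$ is $(\pi e d^2)^de^{O(\log d)}$, both for ReLU and for the best activation.*

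*(b) For all $d\geq3$ and $n\geq1$ there is $f$ of norm 1, orthogonal to the polynomials of degree $<n$, such that for every $r$,*

$$1-\frac r{N_{d,n}}\leq E_r(f)^2\leq C\sqrt{\min(n,d)}\,\frac{N_{d,n}}r .$$

*Here $C$ is an absolute constant.*

*(c) Fix $d\geq3$ and $\frac12<s<\frac{d-1}2$, and let $F(x,y)=|x-y|^{-s}$. Then, with constants depending only on $d$ and $s$,*

$$E_r(f)\asymp L_r(f)\asymp r^{-\frac{d-1-2s}{2(d-2)}}.$$

These statements relate to earlier work as follows.

- Daniely [2] assumes bounded weights and reaches widths of order $\sqrt{N_{d,n}}$. De la Salle removes the assumption and the square root. Upper bounds for radial and Lipschitz functions appear in [12, 7, 14]. The last of these determines the worst-case width under product measures up to a constant factor in the exponent. Theorems 1.2 and 1.4 match the lower bound for each individual $f$, with no such loss.
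- The classical count of $\binom{2n+d-1}{d-1}$ ridge directions for polynomials of degree $2n$ in $x-y$ exceeds the answer in Theorem 1.5(a) by about $2^d$. For fixed $n$, the signed cubature formulas of [6, 4] give $O_n(d^n)$ directions.
- On the ball of $\mathbf R^d$, with $d$ fixed, $n^{d-1}$ ridge functions approximate radial functions in $L_2$ about as well as polynomials of degree $n$ do [8]. One might therefore expect that $N_{d,n}\asymp n^{d-2}$ can be replaced by $n^{d-1}$ in Theorem 1.1. Parts (b) and (c) show that it cannot.
- Two questions about $f=e_{d,n}$ remain open. When $2\leq n=o(d)$ and $r/N_{d,n}\to\alpha\in(0,1)$, our proof only places the limiting squared error between $1-\alpha$ and $1-\alpha^2$. When $d$ is fixed, we only place the width needed for constant error between the orders $n^{d-2}$ and $n^{d-1}$.

All our networks are functions of $z=(x-y)/2$, which satisfies $|z|^2=(1-\langle x,y\rangle)/2$. Let $z^{(k)}\in\mathbf R^k$ consist of its first $k$ coordinates. We write $(a)_n=a(a+1)\cdots(a+n-1)$ and $D_{k,n}=\binom{n+k+1}n$. The theorems rest on four propositions.

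**Proposition 1.6.** *Let $\sigma$ be regular, let $1\le k\le d$, and let $g$ be a polynomial of degree at most $n$. Then $g(|z^{(k)}|^2)$ is a uniform limit on $M$ of networks with activation $\sigma$ and width at most $D_{k,n}$.*

To go below the width $N_{d,n}$ we discard coordinates. The next proposition bounds the cost of doing so.

**Proposition 1.7.** *Let $d\to\infty$, $1\le n=o(d)$, $k<d$ and $\liminf k/d>0$. Put $a=\frac{d-1}2$, $p=\frac{k-1}2$ and $q=2a-p$. There is a polynomial $g$ of degree $n$ such that $H=g(|z^{(k)}|^2)$ is orthogonal to $F_m$ for all $m>n$, and*

$$1-\|F_n-H\|^2\geq(1-o(1))\left(\frac{(k/2)_n}{(d/2)_n}\right)^2\frac{(a)_n^2}{(p)_n(q)_n}.$$

The improved lower bound comes from a test function that also sees the components of a network in $\mathcal H_{d,2}\otimes\mathcal H_{d,0}$ and $\mathcal H_{d,0}\otimes\mathcal H_{d,2}$.

**Proposition 1.8.** *Let $\alpha_0<1$, and let $P$ be an orthogonal projection of rank $r\leq\alpha_0d$ on $\mathbf R^{2d}$. There is a quadratic form $\Phi$ on $\mathbf R^{2d}$ such that*

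$$\|\Phi\|=1,\qquad\Big(\int_M\Phi F_1\Big)^2\geq\frac{2(d-r)}{2d-r},\qquad\Big|\int_M\Phi G\Big|\leq \frac{C(\alpha_0)}{\sqrt d}\|G\|$$

*for every $G\in L_2(M)$ that is a function of $P(x,y)$.*

The last proposition writes $F$ as an average of neurons of controlled norm.

**Proposition 1.9.** *For every unit vector $u$, the law of $\langle u,z\rangle$ is at most $2\mu_{2d-1}$. If $n\geq1$ and $f$ is a polynomial of degree at most $n$, there is an even polynomial $\psi$ of degree at most $2n$ such that $F=\int_{\mathbf S^{d-1}}\psi(\langle u,z\rangle)\,du$ and*

$$\int\psi^2d\mu_{2d-1}\leq3N_{d,n}\sqrt{\frac{n(n+d-2)}{d-2}}\int f^2\sqrt{1-t}\,d\mu_d .$$

We deduce the theorems first. The propositions are proved in Sections 2 and 3.

### 1.1. Proof of Theorem 1.2

Fix $\eta$. If the theorem failed, it would fail along a sequence with $d\to\infty$ and $\log r=o(d)$, so we argue along such a sequence. Define $n\geq1$ by $N_{d,n-1}\leq r<N_{d,n}$, and put $\alpha=r/N_{d,n}$. Since $N_{d,m}\geq\binom{m+d-2}m\geq2^{\min(m,d-2)}$, we have $n=o(d)$. For $m=o(d)$ and $k\geq d/4$, the explicit formulas give

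$$D_{d,m}\sim N_{d,m},\qquad N_{d,m}=o(N_{d,m+1}),\qquad D_{k+1,m}\sim D_{k,m}. \tag{4}$$

In particular $r/N_{d,m}\leq1/2$ for all $m>n$ when $d$ is large. It is therefore enough to prove

$$E^\sigma_{(1+\eta)r}(f)^2\leq2(1-\alpha)f_n^2+\sum_{m>n}f_m^2. \tag{5}$$

If $\alpha\leq1/2$, apply Proposition 1.6 to $\sum_{m<n}f_mF_m$. This takes $D_{d,n-1}\leq(1+o(1))r$ neurons and proves (5). If $D_{d,n}\leq(1+\eta)r$, apply it to $\sum_{m\leq n}f_mF_m$ instead.

There remains the case where $\alpha>1/2$ and $D_{d,n}>(1+\eta)r$. Let $k$ be the largest integer with $D_{k,n}\leq(1+\eta/2)r$. For $j\le d$ we have $D_{j,n}/D_{d,n}\leq\frac{j+2}{d+2}$, so $d/3\leq k<d$ for large $d$. By (4) and the maximality of $k$,

$$\frac{(k/2)_n}{(d/2)_n}\geq\frac{(k)_n}{(d)_n}=\frac{D_{k-2,n}}{D_{d-2,n}}\sim(1+\eta/2)\alpha .$$

Also $(a)_n^2\geq(p)_n(q)_n$, because $p+q=2a$. Hence, for large $d$, the function $H$ of Proposition 1.7 satisfies

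$$\|F_n-H\|^2\leq1-\alpha^2\leq2(1-\alpha).$$

By Proposition 1.6, $\sum_{m<n}f_mF_m+f_nH$ is a limit of networks of width at most

$$D_{d,n-1}+D_{k,n}\leq o(r)+(1+\eta/2)r.$$

Its squared distance to $F$ is $f_n^2\|F_n-H\|^2+\sum_{m>n}f_m^2$. This proves (5). □

### 1.2. Proof of Theorem 1.3

For the upper bound, use $f_0+f_1H$, where $H$ comes from Proposition 1.7 with $n=1$ and $k=r-2$. Then $D_{k,1}=r$ and

$$\|F_1-H\|^2\leq1-\frac{\alpha^2}{\alpha(2-\alpha)}+o(1)=\frac{2(1-\alpha)}{2-\alpha}+o(1).$$

For the lower bound we may assume $f_0=0$. Let $G$ be a network of width $r$. We may also assume $\|G\|\leq2$, since otherwise $\|F-G\|\geq1$. The network is a function of $P(x,y)$ for some orthogonal projection $P$ of rank $r$. Let $\Phi$ be given by Proposition 1.8. A quadratic form is orthogonal to $\mathcal H_{d,n}\otimes\mathcal H_{d,n}$ for all $n\geq2$. So Bessel's inequality and (1) give

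$$\begin{aligned}\|F-G\|^2&\geq\Big(\int_M\Phi\,(F-G)\Big)^2+\sum_{n\geq2}\|\Pi_n(F-G)\|^2\\&\geq\frac{2(d-r)}{2d-r}f_1^2-O(d^{-1/2})+\Big(1-\frac r{N_{d,2}}\Big)\sum_{n\geq2}f_n^2 .\end{aligned}$$

Since $r/N_{d,2}\to0$, the theorem follows. □

### 1.3. Proof of Theorem 1.4

We use the sampling argument of Maurey and Barron [1]. If $X$ is a random element of $L_2(M)$, the average of $r$ independent copies is at mean squared distance at most $\mathbf E\|X\|^2/r$ from $\mathbf EX$. For $X=\psi(\langle u,z\rangle)$ with $u$ uniform, Proposition 1.9 gives (2).

For (3), recall that the operator

$$\mathcal L_d=-(1-t^2)\partial_t^2+(d-1)t\,\partial_t$$

is symmetric on smooth functions in $L_2(\mu_d)$, and that $\mathcal L_de_{d,m}=m(m+d-2)e_{d,m}$. Hence, in any dimension $D$,

$$\int(1-t^2)h'^2d\mu_D\leq m(m+D-2)\int h^2d\mu_D\qquad(\deg h\leq m).$$

Applying this to $\psi'$ with $D=2d+1$, and then to $\psi$ with $D=2d-1$, we obtain

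$$\int(1-t^2)^2\psi''^2d\mu_{2d-1}\leq16(n+d)^4\int\psi^2d\mu_{2d-1}. \tag{6}$$

Since $\psi$ is even, for $|\tau|\le1$ we have

$$\psi(\tau)=\psi(0)+\int_0^1\psi''(b)\big[(\tau-b)_++(-\tau-b)_+\big]db.$$

So $F-\psi(0)=\mathbf EX$, where $X=2\psi''(b)(\langle u,z\rangle-b)_+$ and $u$, $b$ are independent and uniform on $\mathbf S^{d-1}$ and $[0,1]$. The density $w$ of $\mu_{2d-1}$ decreases on $[0,1]$, so

$$\|(\langle u,z\rangle-b)_+\|^2\leq\tfrac23w(b)(1-b)^3\leq w(b)(1-b^2)^2.$$

With (6), this gives $\mathbf E\|X\|^2\leq32(n+d)^4\int\psi^2d\mu_{2d-1}$. Proposition 1.9 bounds the last integral by $3\sqrt2(n+d)N_{d,n}\|f\|^2$, and (3) follows. □

### 1.4. Proof of Theorem 1.5

(a) Put $\lambda=\pi d^3$. An integration by parts gives $\|f\|^2=\frac12+O(c_d/\lambda)=\frac12+o(1)$. We have

$$(\mathcal L_d-\lambda^2)f=-\lambda^2t^2\sin\lambda t+(d-1)\lambda t\cos\lambda t.$$

Since $\int t^2d\mu_d=1/d$ and $\int t^4d\mu_d\leq3/d^2$, it follows that

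$$\sum_nf_n^2\big(n(n+d-2)-\lambda^2\big)^2\leq9\lambda^4/d^2.$$

So for fixed $K\geq1$, the degrees with $|n-\lambda|>K\lambda/d$ contribute at most $36/K^2$ to $\|f\|^2$. For the other degrees, with constants depending on $K$,

$$N_{d,n}\asymp\frac{\lambda^{d-2}}{(d-2)!}\asymp d^{-9/2}(\pi ed^2)^d.$$

Choose $K$ with $36/K^2<\min(\varepsilon^2/4,\frac12-\varepsilon^2)$. Theorem 1.1 gives the lower bound. The upper bound is (3), applied to the truncation of $f$ at degree $\lfloor\lambda(1+K/d)\rfloor$.

(b) The lower bound is Theorem 1.1. If $n\leq d$, take $f=e_{d,n}$ in (2). If $n>d$, let $\ell=\lceil n/d\rceil$ and let $f$ be the normalization of

$$\sum_{j=1}^\ell\sin\Big(\frac{\pi j}{\ell+1}\Big)e_{d,n+j-1}.$$

The recurrence $te_{d,m}=a_{m+1}e_{d,m+1}+a_me_{d,m-1}$ has positive coefficients with

$$4a_m^2=1-\frac{(d-2)(d-4)}{(2m+d-2)(2m+d-4)}.$$

Thus $2a_m\geq1-d^2/(4n^2)$ for $m\geq n$, and

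$$\int tf^2d\mu_d\geq\Big(1-\frac{d^2}{4n^2}\Big)\cos\frac\pi{\ell+1}\geq1-\frac{6d^2}{n^2}.$$

By Cauchy–Schwarz, the integral in (2) is at most $3d/n$. The degree $n'$ of $f$ is at most $n(1+1/d)$, so $N_{d,n'}\leq(n'/n)^{d-2}N_{d,n}\leq eN_{d,n}$. The square root in (2) is $O(n/\sqrt d)$. Multiplying these bounds gives the claim.

(c) Rodrigues' formula and $n$ integrations by parts give

$$f_n=f_0\sqrt{N_{d,n}}\,\frac{(s/2)_n}{(d-1-s/2)_n}.$$

Hence $f_n^2\asymp n^{2s-d}$, which gives the stated order of $L_r(f)$.

For the upper bound, let $\xi$ be a standard Gaussian vector in $\mathbf R^d$ and put $\varphi(\tau)=\mathbf E\cos(|\xi|\tau)$. Then $\varphi\in L_2(\mathbf R)$ by Plancherel's theorem, and $\int\varphi(\langle u,z\rangle)du=e^{-|z|^2/2}$. Up to a constant factor,

$$F=\int_0^\infty\lambda^{s-1}e^{-\lambda^2|z|^2/2}d\lambda .$$

Split this integral at $\Lambda=r^{1/(d-2)}$. Since $\|e^{-\lambda^2|z|^2/2}\|=O(\lambda^{-(d-1)/2})$, the part $\lambda>\Lambda$ has norm $O(\Lambda^{s-(d-1)/2})$. The other part is $\int\psi(\langle u,z\rangle)du$, where

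$$\psi(\tau)=\int_0^\Lambda\lambda^{s-1}\varphi(\lambda\tau)d\lambda,\qquad\|\psi\|_{L_2(\mathbf R)}\leq\|\varphi\|_{L_2(\mathbf R)}\int_0^\Lambda\lambda^{s-3/2}d\lambda=O(\Lambda^{s-1/2}).$$

The density of $\langle u,z\rangle$ is bounded, so sampling $r$ directions adds an error $O(\Lambda^{s-1/2}r^{-1/2})=O(\Lambda^{s-(d-1)/2})$. □

## 2. Radial polynomials as sums of neurons

### 2.1. Background on Jacobi polynomials

Let $\beta_{p,q}$ be the probability measure on $[0,1]$ with density proportional to $v^{p-1}(1-v)^{q-1}$. Let $\pi_n$ be its monic orthogonal polynomial of degree $n$, let $h_n(p,q)=\int\pi_n^2d\beta_{p,q}$, and let $J_n=\pi_n/\sqrt{h_n(p,q)}$. We need three standard formulas [11, Chapter 18]:

$$h_n(p,q)=\frac{n!\,(p)_n(q)_n}{(p+q)_{2n}(p+q+n-1)_n}, \tag{7}$$

$$\int vJ_n(v)^2d\beta_{p,q}(v)=\frac12+\frac{(p-q)(p+q-2)}{2(2n+p+q-2)(2n+p+q)}, \tag{8}$$

$$J_n(1)^2=\frac{2n+p+q-1}{p+q-1}\cdot\frac{(p+q-1)_n(q)_n}{n!\,(p)_n}. \tag{9}$$

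The variable $R=|z|^2$ has law $\beta_{a,a}$, where $a=\frac{d-1}2$. Up to sign, $F_n$ is the orthonormal polynomial of degree $n$ in $R$. By rotation invariance, $z/|z|$ is uniform and independent of $R$.

### 2.2. Proof of Proposition 1.6

The proof combines two known ideas. The first is to obtain polynomials as finite differences of a smooth activation, as in Mhaskar [10]. The second is to treat powers of a form through symmetric powers of a small configuration, as Flavi, Jelisiejew and Michałek [5] do for border rank.

Let $v_0,\dots,v_k\in\mathbf R^k$ be the vertices of a regular simplex centred at $0$, scaled so that $\sum_i\langle v_i,\zeta\rangle^2=2|\zeta|^2$. The signed measure $\nu=\sum_i(\delta_{v_i}-\delta_0)$ has Laplace transform $|\zeta|^2+O(|\zeta|^3)$. The transform of $\nu^{*m}$ is therefore $|\zeta|^{2m}+O(|\zeta|^{2m+1})$, which means that

$$\int\langle v,\zeta\rangle^jd\nu^{*m}(v)=\begin{cases}0&\text{if }j<2m,\\(2m)!\,|\zeta|^{2m}&\text{if }j=2m.\end{cases}$$

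Since $\sigma$ is regular, there is an interval on which it is smooth and $\sigma^{(2n)}$ does not vanish. By Rolle's theorem this interval contains a point $\theta$ at which no derivative of order at most $2n$ vanishes. Taylor's formula gives, uniformly for $|\zeta|\leq1$ and for each $m\le n$,

$$|\zeta|^{2m}=\lim_{\varepsilon\to0}\frac1{\varepsilon^{2m}\sigma^{(2m)}(\theta)}\int\sigma(\theta+\varepsilon\langle v,\zeta\rangle)\,d\nu^{*m}(v).$$

All the measures $\nu^{*m}$ with $m\leq n$ are supported on the points $\sum_im_iv_i$, where the $m_i$ are nonnegative integers with $\sum_i m_i\leq n$. There are at most $D_{k,n}$ such points. Take $\zeta=z^{(k)}$ and form linear combinations with the same $\varepsilon$. □

### 2.3. Proof of Proposition 1.7

Write $|z^{(k)}|^2=RS$, where $S$ has law $\beta_{k/2,(d-k)/2}$ and is independent of $R$. Let $\pi_n$ be the monic orthogonal polynomial for $\beta_{p,q}$, and put $H_0=\pi_n(RS)$. We take for $H$ the orthogonal projection of $F_n$ on the line spanned by $H_0$. Thus

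$$1-\|F_n-H\|^2=\Big(\int_MF_nH_0\Big)^2\Big/\|H_0\|^2.$$

*Step 1. The numerator.* The conditional expectation $\mathbf E[H_0\mid R]$ is a polynomial of degree $n$ in $R$, with leading coefficient $\mathbf ES^n=(k/2)_n/(d/2)_n$. So $H_0$ is orthogonal to $F_m$ for $m>n$, and

$$\Big(\int_MF_nH_0\Big)^2=\left(\frac{(k/2)_n}{(d/2)_n}\right)^2h_n(a,a).$$

By (7), $h_n(a,a)/h_n(p,q)=(a)_n^2/((p)_n(q)_n)$. It remains to prove that $\|H_0\|^2\leq(1+o(1))h_n(p,q)$.

*Step 2. A change of measure.* Let $S'$ have law $\beta_{p,a-p}$ and be independent of $R$. Since $k/2=p+\frac12$ and $(d-k)/2=a-p$,

$$\|H_0\|^2=\frac{\mathbf E\big[\sqrt{S'}\,\pi_n(RS')^2\big]}{\mathbf E\sqrt{S'}}.$$

Take independent gamma variables $X_1,X_2,X_3$ of shapes $p$, $a-p$ and $a$. We can realize

$$R=\frac{X_1+X_2}{X_1+X_2+X_3},\qquad S'=\frac{X_1}{X_1+X_2}.$$

Then $Y=RS'$ has law $\beta_{p,q}$. It is independent of $U=X_2/(X_2+X_3)$, and $S'=Y/(Y+(1-Y)U)$.

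*Step 3. The denominator.* For fixed $U\in(0,1)$, the function $v\mapsto\sqrt{v/(v+(1-v)U)}$ is concave. Apply Jensen's inequality for the probability measure $J_n^2d\beta_{p,q}$, whose mean $\bar v$ is given by (8). We obtain

$$\frac{\|H_0\|^2}{h_n(p,q)}\leq\frac1{\mathbf E\sqrt{S'}}\;\mathbf E\sqrt{\frac{\bar v}{\bar v+(1-\bar v)U}}.$$

Passing to a subsequence, assume $k/d\to\kappa\in(0,1]$. Since $n=o(d)$, (8) gives $\bar v\to\kappa/2$. In probability, $S'\to\kappa$ and $U\to(1-\kappa)/(2-\kappa)$. By bounded convergence, both expectations on the right tend to $\sqrt\kappa$. □

### 2.4. Proof of Proposition 1.9

We compare $M$ with the single sphere $\mathbf S^{2d-2}$. The identity (10) below is a case of the Dijksma–Koornwinder product formula [3], and we derive it in order to keep track of the norms.

*Step 1. The law of $\langle u,z\rangle$.* This variable is half the difference of two independent variables of law $\mu_d$. Its density is even, and at $\tau\in[0,1]$ it equals

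$$2c_d^2\int_{|h|\leq1-\tau}\Big[\big((1-\tau)^2-h^2\big)\big((1+\tau)^2-h^2\big)\Big]^{\frac{d-3}2}dh\leq2c_d(1+\tau)^{d-3}(1-\tau)^{d-2}.$$

Since $c_d\leq c_{2d-1}$, this is at most $2c_{2d-1}(1-\tau^2)^{d-2}$, as claimed.

*Step 2. The integral representation.* Let $\zeta=(\zeta',\zeta'')\in\mathbf R^d\times\mathbf R^{d-1}$ be uniform on $\mathbf S^{2d-2}$. Then $|\zeta'|^2$ has law $\beta_{a+1/2,a}$. Let $J_m$ be the orthonormal polynomials of this law.

Averaging over $\mathrm O(d)\times\mathrm O(d-1)$ turns a polynomial of degree $j$ on the sphere into a polynomial of degree at most $j/2$ in $|\zeta'|^2$. It follows that $J_m(|\zeta'|^2)$ belongs to $\mathcal H_{2d-1,2m}$ and spans its invariant vectors.

The reproducing kernel of this space is $\sqrt{N_{2d-1,2m}}\,e_{2d-1,2m}(\langle\zeta,\xi\rangle)$. Its average over the points $\xi=(u,0)$ is invariant, and has scalar product $J_m(1)$ with $J_m(|\zeta'|^2)$. Therefore, for $|z|\le1$,

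$$J_m(|z|^2)=\sqrt{K_m}\int_{\mathbf S^{d-1}}e_{2d-1,2m}(\langle u,z\rangle)\,du,\qquad K_m=\frac{N_{2d-1,2m}}{J_m(1)^2}. \tag{10}$$

*Step 3. The norm.* By (9) and the identity $(2b)_{2m}=4^m(b)_m(b+\frac12)_m$,

$$K_m=\frac{(d-1)_m}{m!}\cdot\frac{m!}{(1/2)_m}\cdot\frac{(d/2)_m}{((d-1)/2)_m}.$$

This increases with $m$. For $m=n$, the first factor equals $N_{d,n}\frac{n+d-2}{2n+d-2}$. The second is $4^n/\binom{2n}n\leq2\sqrt n$. The third is at most

$$\prod_{i=0}^{n-1}\sqrt{\frac{d+2i}{d+2i-2}}=\sqrt{\frac{2n+d-2}{d-2}}.$$

Hence $K_n\leq2N_{d,n}\sqrt{n(n+d-2)/(d-2)}$.

Now expand $f(1-2v)=\sum_{m\leq n}g_mJ_m(v)$, and put $\psi=\sum_{m\leq n}g_m\sqrt{K_m}\,e_{2d-1,2m}$. By (10), $\psi$ represents $F$. Moreover $\int\psi^2d\mu_{2d-1}\leq K_n\sum_m g_m^2$. Since $\mathbf E\sqrt R\geq\mathbf ER=\frac12$,

$$\sum_mg_m^2=\frac{\mathbf E\big[\sqrt R\,f(1-2R)^2\big]}{\mathbf E\sqrt R}\leq\sqrt2\int f^2\sqrt{1-t}\,d\mu_d.$$

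The proposition follows, because $2\sqrt2\leq3$. □

## 3. The test function

We now prove Proposition 1.8. For Gaussian inputs and quadratic neurons, approximating a quadratic form is a problem of low-rank matrix approximation (see [9]). On $M$ there are two differences: multiples of $|x|^2$ and $|y|^2$ are constant, and integration by parts requires vector fields tangent to $M$. Below, implicit constants depend only on $\alpha_0$.

Write $Z=(x,y)$, $Q=I-P$ and

$$A_0=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad A_1=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

*Step 1. A least squares problem.* Among the matrices $A=A_0+s_1A_1+s_2A_2$, choose one that minimizes the Hilbert–Schmidt norm of $B=A-PAP$. The map $X\mapsto X-PXP$ is an orthogonal projection on the space of matrices. Hence

$$\operatorname{tr}(BA_1)=\operatorname{tr}(BA_2)=0,\qquad\operatorname{tr}(BA_0)=\|B\|_{HS}^2\leq2d. \tag{11}$$

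The matrix $A$ has two eigenvalues $\lambda_1,\lambda_2$, each of multiplicity $d$, with $(\lambda_1-\lambda_2)^2=(s_1-s_2)^2+4$. Order them so that $|\lambda_1|\geq|\lambda_2|$. Since $PAP$ has rank at most $r$, the Eckart–Young theorem and Cauchy–Schwarz give

$$\|B\|_{HS}^2\geq(d-r)\lambda_1^2+d\lambda_2^2\geq\frac{(\lambda_1-\lambda_2)^2}{\frac1{d-r}+\frac1d}\geq\frac{4d(d-r)}{2d-r}. \tag{12}$$

Together with (11), this also shows that $A$ has operator norm $O(1)$.

*Step 2. The quadratic form.* Let $\Phi_0(Z)=\langle BZ,Z\rangle$ and $\Phi=\Phi_0/\|\Phi_0\|$. By (11), the diagonal blocks $B_{11}$ and $B_{22}$ of $B$ have trace zero. The second and fourth moments of the sphere then give

$$\|\Phi_0\|^2=\frac{2(\|B_{11}\|_{HS}^2+\|B_{22}\|_{HS}^2)}{d(d+2)}+\frac{4\|B_{12}\|_{HS}^2}{d^2}\leq\frac{2\|B\|_{HS}^2}{d^2}.$$

Since $F_1=\sqrt d\langle x,y\rangle$, we also have

$$\int_M\Phi_0F_1=d^{-3/2}\operatorname{tr}(BA_0)=d^{-3/2}\|B\|_{HS}^2.$$

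With (12), this proves

$$\Big(\int_M\Phi F_1\Big)^2\geq\frac{\|B\|_{HS}^2}{2d}\geq\frac{2(d-r)}{2d-r}.$$

It also shows that $1/\|\Phi_0\|=O(\sqrt d)$. So it remains to find a function, within $O(1/d)$ of $\Phi_0$ in $L_2(M)$, that is orthogonal to every function of $PZ$.

*Step 3. A tangent vector field.* Consider the linear vector fields

$$V_0=QA(I+P)Z,\qquad V_1=QA_1Z,\qquad V_2=QA_2Z.$$

For $i,j\in\{1,2\}$, put $\Gamma_{ij}=\langle V_j,A_iZ\rangle$ and $\xi_i=\langle V_0,A_iZ\rangle$. Define a polynomial vector field on $\mathbf R^{2d}$ by

$$V=(\det\Gamma)\,V_0-\sum_{j=1}^2(\operatorname{adj}(\Gamma)\,\xi)_jV_j .$$

We have $PV=0$. Since $\Gamma\operatorname{adj}(\Gamma)=(\det\Gamma) I$, we also have $\langle V,A_iZ\rangle=0$ for $i=1,2$. So differentiation along $V$ annihilates $PZ$, $|x|^2$ and $|y|^2$.

Let $G$ be a smooth function of $PZ$, and let $\chi$ be a smooth compactly supported function of $(|x|^2,|y|^2)$. Then

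$$\int_{\mathbf R^{2d}}\chi\, G\operatorname{div}V=\int_{\mathbf R^{2d}}\operatorname{div}(\chi GV)=0.$$

Letting $\chi$ concentrate at $(1,1)$ gives $\int_MG\operatorname{div}V=0$. By density, this holds for every function of $PZ$ in $L_2(M)$.

*Step 4. Its divergence.* The symmetric part of $QA(I+P)=QAQ+2QAP$ is $B$. Since $\mathbf E[ZZ^T]=I/d$ and $A_1+A_2=I$, (11) gives

$$\mathbf E\xi_1=\mathbf E\xi_2=0,\qquad\xi_1+\xi_2=\Phi_0,\qquad\operatorname{div}V_0=\operatorname{tr}B=0.$$

For $j=1,2$ put $\gamma_j=\operatorname{tr}(QA_j)/d\in[1-\alpha_0,1]$. Then $\operatorname{div}V_j=d\gamma_j$ and $\mathbf E\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$.

The functions $\Gamma_{ij}$ and $\xi_i$ are quadratic forms whose matrices have operator norm $O(1)$. So in $\operatorname{div}V$, the terms where the derivative falls on a scalar coefficient are uniformly $O(1)$ on $M$, and

$$\operatorname{div}V=-d\sum_{j=1}^2\gamma_j(\operatorname{adj}(\Gamma)\,\xi)_j+O(1).$$

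These quadratic forms are also $O(1)$-Lipschitz on $M$. By concentration of measure on spheres, each differs from its mean by $O(d^{-1/2})$ in $L_4(M)$. Replacing $\Gamma$ by $\mathbf E\Gamma$ in the last formula therefore changes it by $O(1)$ in $L_2(M)$. After this replacement the sum equals $\gamma_1\gamma_2(\xi_1+\xi_2)$. Hence

$$\Big\|\Phi_0+\frac{\operatorname{div}V}{d\gamma_1\gamma_2}\Big\|=O(1/d),$$

which is what Step 2 required. □
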